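# The Price of Reusing Samples in the Linear Logistic Model and Consequences for Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-design confidence bounds for the linear logistic model avoid the factor $\sqrt d$ paid under adaptive sampling. We ask whether they survive a single adaptive round when the sampling rule is known and any estimator may be used. They do not: at failure probability $\delta$, one adaptively chosen arm can force every estimator to widen its interval by a factor of order $\min\{\sqrt d,(d/\delta)^{1/3}\}$. If the length of the first round is randomized, the optimal factor drops to $\min\{\sqrt d,(d/\delta)^{1/4}\}$ up to logarithms, whereas the maximum likelihood estimator still pays $\sqrt d$. We also show that the gap found by Jun et al. (2021) in the analysis of SupCB-GLM (Li et al., 2017) cannot be repaired. Once $d\gtrsim\log T$, the worst-case regret of that algorithm over long horizons is $\tilde\Theta(d^{1/4}T^{3/4})$, so its published $\tilde O(\sqrt{dT})$ bound is false.

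## 1. Introduction

In a logistic bandit, pulling an arm $x\in\mathbb R^d$ returns a Bernoulli reward with mean $\mu(x^\top\theta^*)$, where $\mu(z)=(1+e^{-z})^{-1}$. Algorithms are driven by confidence intervals for $x^\top\theta^*$. If the arms are chosen in advance, Jun, Jain, Mason and Nassif (2021) show that the maximum likelihood estimator (MLE) is accurate to logarithmically many standard errors. Bounds for adaptively chosen arms are wider by $\sqrt d$ (Abbasi-Yadkori et al., 2011; Faury et al., 2020).

To use the narrower interval, Jun et al. never pool a sample with later samples whose choice it influenced. They point out that SupCB-GLM (Li et al., 2017) breaks this rule by sharing its burn-in samples among all its buckets, so that its regret proof is invalid. Their argument shows that a hypothesis fails. It does not decide whether the conclusion fails, or whether a better estimator would make pooling safe. The second possibility is natural, since a bandit algorithm knows its own sampling rule and could try to correct for it.

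We therefore ask: *what does one round of reuse cost when the sampling rule is known?*

**Confidence intervals that beat $\sqrt d$.** In Section 2 we show that knowing the rule helps. If the first round has a random length, every two-round design admits an interval of about $(d/\delta)^{1/4}$ standard errors.

**Limits for all estimators.** In Section 3 we prove a matching lower bound, and a larger one for a first round of fixed length. The table gives the worst-case width in standard errors, up to logarithms, with at most $d$ arms per round.

| Estimator | Small constant $\delta$ | Full $\sqrt d$ is paid |
|---|---|---|
| Pooled MLE | $d^{1/2}$ | for all $\delta$ |
| Best, fixed length | between $d^{1/3}$ and $d^{3/8}$ | iff $\delta\lesssim d^{-1/2}$ |
| Best, random length | $d^{1/4}$ | iff $\delta\lesssim d^{-1}$ |

**The true regret of SupCB-GLM.** In Section 4 we refute the regret bound of Li et al. (2017) on a two-armed instance, and give an upper bound that matches up to logarithms.

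## 2. Confidence Intervals after One Adaptive Round

All arms and parameters have norm at most one, and $\delta\le 1/e$. We write $c,C$ for positive absolute constants that may change between lines, and $\dagger$ for the pseudo-inverse. For pulled arms $x_s$, let
$$V=\sum_s x_sx_s^\top,\qquad H(\theta)=\sum_s\dot\mu(x_s^\top\theta)x_sx_s^\top .$$
Then $V/6\preceq H(\theta)\preceq V/4$, so none of the effects below comes from a small reward variance. We use the following result, restricted to the span of the arms when necessary.

**Fact 1** (Jun et al., 2021, Theorem 1, with constants left unspecified). *Suppose a fixed design with at most $k$ distinct arms satisfies $\max_s\|x_s\|^2_{H(\theta^*)^{-1}}\le c/(d+\log(k/\delta))$. For each fixed $x$, with probability at least $1-\delta$, the MLE satisfies*
$$|x^\top(\hat\theta-\theta^*)|\le C\|x\|_{H(\theta^*)^{-1}}\sqrt{\log(k/\delta)} .$$

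A *two-round design* with parameters $k,N_0$ proceeds as follows.

1. Each arm in a fixed list of at most $k$ arms is pulled $N$ times. Either $N=N_0$ (*fixed length*), or $N$ is uniform on $\{N_0,\dots,2N_0-1\}$ (*random length*).
2. A known deterministic rule maps the first-round data to at most $k$ arms and their pull counts, each at least $N_0$. These arms are then pulled.

The matrices $V$ and $H$ pool both rounds and are assumed invertible. For a fixed target $x$, the *price* $W_\delta$ is the infimum of all $W$ for which some estimator $\hat f$ satisfies
$$\mathbb P_\theta\Big(|\hat f-x^\top\theta|\le W\|x\|_{H(\theta)^{-1}}\Big)\ge1-\delta\qquad\text{for all }\|\theta\|\le1 .$$
The estimator may be randomized and may depend on the rule. The probability includes the draw of $N$.

**Theorem 1.** *Let $\ell=\log(kd/\delta)$ and $N_0\ge C(kd/\delta)^2$. Put $\chi=1$ for random length and $\chi=\sqrt k$ for fixed length. For every two-round design and every target,*
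$$W_\delta\le C\min\Big\{\sqrt{d+\ell},\ (\chi d\ell/\delta)^{1/4}+\sqrt\ell\Big\}.$$

**Comparison to previous work.** Least squares can lose $\sqrt d$ after one adaptive choice (Lattimore and Szepesvári, 2020, Chapter 20; see also Chandak et al., 2026). That example carries over to the MLE. Take $\theta^*=0$ and a basis $e_0,\dots,e_{d-1}$. Pull $e_1,\dots,e_{d-1}$ in the first round, and then pull $(e_0-v)/\sqrt2$, where $v$ is the normalized sign vector of the first-round estimates. The MLE of $\theta^*_0$ contains the term $\sum_{i\ge1}|\hat\theta_i|/\sqrt{d-1}$, which is of order $\sqrt d$ standard errors.

Post-selection intervals that protect against all selection rules also pay $\sqrt d$ in the worst case (Berk et al., 2013). Theorem 1 gains a power of $d$ by using the rule, without any smoothness or stability assumption on it. Its estimator comes from the minimax theorem, and we make no claim about computing it efficiently.

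*Proof sketch of Theorem 1.* The second round is a fixed design given the first. What remains is to estimate, from the first round, a linear functional selected by that same round. By minimax duality we may assume a known prior. If the posterior mean often had a large error in the selected direction, a few imaginary extra samples would detect it and reduce the Bayes risk substantially. But the Bayes risk is only $O(d)$, so it cannot fall quickly at most sample sizes. Appendix A gives the full proof.

## 3. A Polynomial Price Is Necessary

**Theorem 2.** *Let $d\ge2$, $\delta\le c$ and $N_0\ge8d$. For either choice of length, there is a two-round design with $d-1$ arms in the first round and one arm in the second, and a target, such that*
$$W_\delta\ge\begin{cases}c\min\{\sqrt d,\ (d/\delta)^{1/3}\}&\text{for fixed length},\\ c\min\{\sqrt d,\ (d/\delta)^{1/4}\}&\text{for random length}.\end{cases}$$

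Since $N_0$ may be arbitrarily large, no burn-in condition removes this price.

**Tightness.** For random length, Theorems 1 and 2 agree up to logarithms for all $d$ and $\delta\le c$. For fixed length and $k\le d$, they show that the full adaptive price sets in at $\delta\asymp d^{-1/2}$, again up to logarithms. At constant $\delta$ they leave the fixed-length exponent between $1/3$ and $3/8$. Either way it exceeds $1/4$, so randomizing the sample size gives a polynomial gain.

**Related work.** The closest lower bounds for arbitrary estimators concern fully sequential sampling in linear regression: Khamaru et al. (2021), and Lattimore (2023) in continuous time. Theorem 2 needs only one adaptive decision, made by a rule that the estimator knows.

*Proof sketch of Theorem 2.* The prior mixes the uniform law on a cube with a random codebook whose rate matches the information in the first round. In dimension $n$ that information fluctuates by $\sqrt n$. With probability about $1/\sqrt n$, the posterior is therefore split between one codeword and a diffuse remainder, which are $\sqrt n$ standard errors apart. Using $d/n$ independent blocks raises this probability to about $d/n^{3/2}$. The second round transfers the split to the fixed target. See Appendix B.

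## 4. $K$-Armed Contextual Bandits

At each of $T$ steps the learner sees $K$ arms and pulls one. The regret $\mathsf{Reg}_T$ is the total gap in mean reward to the best available arms. Call an instance *regular* if the arm sets are i.i.d. and
$$\mathbb E\Big[\frac1K\sum_{a}x_{t,a}x_{t,a}^\top\Big]\succeq\frac{I}{16d}.$$
This is the diversity assumption of Li et al. (2017), with the best possible order in $d$.

SupCB-GLM has parameters $\tau$ and $\alpha$. It first collects a set $F$ of $\tau$ uniformly random pulls. In each later step it starts at level $s=1$ with all arms active. At level $s$ it computes the MLE and the Gram matrix $V$ from $F\cup\Psi_s$, where the bucket $\Psi_s$ is initially empty. An arm $x$ has width $\alpha\|x\|_{V^{-1}}$, and the first applicable step below is taken.

- **(a)** If an active arm has width above $2^{-s}$, pull such an arm and add the sample to $\Psi_s$.
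- **(b)** If all active widths are at most $1/\sqrt T$, pull the active arm with the largest estimate. This sample is not used again.
- **(c)** Drop the arms whose estimates $x^\top\hat\theta$ are more than $2\cdot2^{-s}$ below the best active one, and go to level $s+1$.

**Theorem 3.** *Let $1\le\alpha\le c\sqrt d$ and $C\alpha^2d^2\le\tau\le T/10$. There is a regular instance with $K=2$ on which, with probability at least $3/4$, SupCB-GLM has*
$$\mathsf{Reg}_T\ge\frac{c}{\alpha}\,T\sqrt{d/\tau}.$$
*If also $\tau\ge Cd\log(TK/\delta)$, then on every regular instance, with probability at least $1-\delta$,*
$$\mathsf{Reg}_T\le\tau+C\big(\alpha+\sqrt{\log(TK/\delta)}\big)\,T\sqrt{d/\tau}.$$

Li et al. choose $\tau=\sqrt{dT}$ and $\alpha\asymp\sqrt{\log(TK/\delta)}$, and claim regret $\tilde O(\sqrt{dT})$ once $T$ exceeds a polynomial in $d$. This bound is still quoted (Bae and Lee, 2026). For $K=2$ and constant $\delta$, Theorem 3 gives $\tilde\Theta(d^{1/4}T^{3/4})$ whenever $d\ge C\log T$ and $T\ge Cd^3\log^2T$. Taking $T$ to be any large power of $d$ contradicts the claim.

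The same rate is achieved by playing greedily with the burn-in estimate. In the worst case, then, the buckets of SupCB-GLM contribute nothing, and the algorithm did need a change such as the one in SupLogistic (Jun et al., 2021).

The instance exploits the negative bias of adaptively collected means (Nie et al., 2018). A coordinate that looks bad after the burn-in is dropped and keeps its error. One that looks good is resampled, which dilutes its error. These biases add up along an arm that averages the coordinates. The proof is in Appendix C.

## 5. Future Work

We have not determined the fixed-length exponent at constant $\delta$. It would also be useful to have an efficient estimator attaining Theorem 1, and to know the price of more than two rounds. Finally, the rule in Theorem 2 is built to be hard. The particular rules used by elimination algorithms may admit cheaper corrections.

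## Appendix A. Proof of Theorem 1

### A.1 Reduction to the first round

Write $V=V_1+V_2$ for the two rounds, and let $U=(N_0/N)V_1$, which is deterministic. With $a=V^{-1}x$,
$$x=V_1a+V_2a,\qquad\|V_ja\|^2_{V_j^\dagger}=a^\top V_ja\le\|x\|^2_{V^{-1}}\le\|x\|^2_{H(\theta)^{-1}}.$$

Let $Y$ denote the first-round data, including $N$. Given $Y$, the second round is a fixed design. Each of its arms is pulled at least $N_0$ times, so the maximum in Fact 1 is at most $6/N_0$. Fact 1 therefore estimates $(V_2a)^\top\theta$ within $C\sqrt\ell\,\|x\|_{H(\theta)^{-1}}$, except with probability $\delta/2$.

Next, $V_1a=bv$, where $v=v(Y)$ lies in the range of $U$, $\|v\|_{U^\dagger}=1$, and $0\le b\le\sqrt2\|x\|_{H(\theta)^{-1}}$. It remains to estimate $v^\top\theta$ with failure probability $\delta/2$.

Let $\bar\theta$ maximize the first-round likelihood over the unit ball. Put $D=\|\bar\theta-\theta\|_U$, and let $z=\sum_s(y_s-\mu(x_s^\top\theta))x_s$ over the first round. First-order optimality and $\dot\mu\ge1/6$ on $[-1,1]$ give
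$$\tfrac16\|\bar\theta-\theta\|^2_{V_1}\le z^\top(\bar\theta-\theta),$$
so $D\le6\|z\|_{V_1^\dagger}$. Hoeffding's inequality on a net of the sphere yields
$$\mathbb P_\theta\big(D>C\sqrt{d+u}\big)\le e^{-u}\qquad(u\ge0).\tag{1}$$

Since $|v^\top(\bar\theta-\theta)|\le D$, this proves $W_\delta\le C\sqrt{d+\ell}$. When $\delta<1/d$, that bound implies the other one. From now on assume $\delta\ge1/d$.

### A.2 The Bayes error in the selected direction

Fix a finitely supported prior on the unit ball. Let $m_N$ be the posterior mean after $N$ pulls of each first-round arm. For deterministic $N$, define
$$R(N)=\mathbb E\|\theta-m_N\|_U^2 .$$
This is the smallest Bayes risk of any estimator based on these pulls. Hence $R$ is nonincreasing, and $R(N_0)\le Cd$ by (1).

**Lemma 1.** *Let $r\ge1$ and $J=\lceil C_1N_0\ell/r^2\rceil$, with $C_1$ a large absolute constant. If $J\ge C(d+\ell)$, then*
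$$\mathbb P\big(|v^\top(\theta-m_N)|>r\big)\le\frac{32}{r^2}\,\mathbb E[R(N)-R(N+J)]+\frac\delta4 .$$

*Proof.* Let $Q=v^\top(\theta-m_N)$ and $p=c\delta/d$. Imagine $J$ further pulls of each first-round arm. Given $(\theta,Y)$, they form a fixed design with Gram matrix $(J/N_0)U$. By Fact 1 they yield an estimate $\hat Q$ that, with conditional probability at least $1-p$, satisfies
$$|\hat Q-Q|\le C\sqrt{N_0\ell/J}\le r/4 .$$

Put $\psi=\operatorname{sign}(\hat Q)\mathbf 1\{|\hat Q|>r/2\}$. Replacing $m_N$ by $m_N+\frac r4\psi U^\dagger v$ lowers the squared $U$-error by
$$\Gamma=\tfrac r2\psi Q-\tfrac{r^2}{16}\psi^2 .$$
Suppose $|\hat Q-Q|\le r/4$. Then $\psi\ne0$ implies $\psi Q>r/4$, and $|Q|>r$ implies $\psi\ne0$. So in this case $\Gamma\ge\frac{r^2}{16}\mathbf 1\{|Q|>r\}$. In every case $\Gamma\ge-Q^2-r^2/8$.

The new estimator uses $N+J$ pulls of each arm, and $\mathbb EQ^2\le R(N_0)\le Cd$. Therefore
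$$\mathbb E[R(N)-R(N+J)]\ge\mathbb E\Gamma\ge\tfrac{r^2}{32}\mathbb P(|Q|>r)-p\,(Cd+r^2/8).$$
The choice of $p$ finishes the proof. ∎

The next lemma combines two known ideas: averaging over the amount of information, as in the pinning lemma (Montanari, 2008), and sample amplification (Axelrod et al., 2020).

**Lemma 2.** *For every $J\ge1$, $\ \mathbb E[R(N)-R(N+J)]\le C(\chi dJ/N_0+1)$.*

*Proof.* For random length, telescoping gives
$$\frac1{N_0}\sum_{N=N_0}^{2N_0-1}[R(N)-R(N+J)]=\frac1{N_0}\sum_{j=0}^{J-1}[R(N_0+j)-R(2N_0+j)]\le\frac{CdJ}{N_0}.$$

For fixed length we use the binomial local limit theorem (Prokhorov, 1953) in the following form. For $q\in[1/4,3/4]$, a $\mathrm{Bin}(N,q)$ variable plus independent uniform noise on $[-1/2,1/2]$ is within total variation distance $C/\sqrt N$ of $\mathcal N(Nq,Nq(1-q))$.

Add such noise to each arm's success count, multiply by $(N+J)/N$, and round to the nearest element of $\{0,\dots,N+J\}$. Two Gaussians with equal means and variance ratio $1+J/N$ have KL divergence at most $(J/N)^2/4$. By Pinsker's inequality, for every $\theta$ these synthetic counts are within total variation distance
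$$\varepsilon=\sqrt k\,J/N+Ck/\sqrt N$$
of genuine counts from $N+J$ pulls. Couple the two so that they differ with probability at most $\varepsilon$.

Apply the rule $m_{N+J}$, which depends only on counts, to the synthetic counts. Project the result in $\|\cdot\|_U$ onto the ball of radius $\rho=C\sqrt d$ around $\bar\theta$. There are three cases.

- If $D\le\rho$ and the counts agree, the squared error is at most that of $m_{N+J}$.
- If $D\le\rho$ and they differ, it is at most $4\rho^2$.
- If $D>\rho$, it is at most $4D^2$.

Using (1),
$$R(N)\le R(N+J)+4\rho^2\varepsilon+4\mathbb E[D^2\mathbf 1\{D>\rho\}]\le R(N+J)+Cd\varepsilon+C .$$
Finally, $dk/\sqrt{N_0}\le1$. ∎

### A.3 Removing the prior

Take $r=C_2(\chi d\ell/\delta)^{1/4}$. Then $r^2\le C_2^2kd/\delta$, so the assumption on $N_0$ ensures $J\ge C(d+\ell)$ and $J\le2C_1N_0\ell/r^2$. Also $r^2\ge C_2^2/\delta$, because $\delta\ge1/d$. For large $C_2$, the two lemmas give
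$$\mathbb P\big(|v^\top(\theta-m_N)|>r\big)\le C\Big(\frac{\chi d\ell}{r^4}+\frac1{r^2}\Big)+\frac\delta4\le\frac\delta2$$
under every finitely supported prior.

Rounding $v^\top m_N$ to an integer increases the radius by at most $1/2$. Now $Y$ takes finitely many values and $|v^\top m_N|\le\|v\|$. So the rounded estimators, over all priors, belong to one finite set.

Apply the minimax theorem to the game in which the statistician picks from this finite set and nature picks $\theta$. It gives a mixture whose error exceeds $r+1/2$ with probability at most $\delta/2$ for every $\theta$. Together with A.1, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

The target is $e_0$, and the first round pulls $e_1,\dots,e_{d-1}$. Set $\epsilon=(2N_0)^{-1/2}$ and $\theta_i=\epsilon\sigma_i$ for $i\ge1$, where $\sigma_i\in\{\pm1\}$. Steps 1 and 2 use random coding and the information density, as in Polyanskiy et al. (2010).

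**Step 1: The information in one block.** Fix $N\le2N_0$ and a block of $n$ coordinates. Let $L_i=\frac\epsilon2\sum(2y-1)$, summed over the pulls of $e_i$. For either sign of $\sigma_i$,
$$\mathbb EL_i^2\le\tfrac{\epsilon^2}4\big(N+N^2\epsilon^2/4\big)\le\tfrac5{16}.$$
The likelihood of $\sigma\in\{\pm1\}^n$, divided by its average over the cube, is $e^{I(\sigma)}$, where
$$I(\sigma)=\sum_i(\sigma_iL_i-\log\cosh L_i).$$

Let the true $\sigma$ be uniform, and write $I=I(\sigma)$. Its terms are independent and bounded in absolute value by $2|L_i|$. So $\operatorname{Var}I\le5n/4$ and $\mathbb EI\le1.2n$. Moreover $\mathbb Ee^{-I}=1$. By the Markov and Chebyshev inequalities, the event
$$G=\Big\{I>-1,\quad|I-\mathbb EI|\le3\sqrt n,\quad\textstyle\sum_iL_i^2\le0.81n\Big\}$$
has probability at least $1-e^{-1}-\frac5{36}-\frac{5/16}{0.81}>0.1$.

On $G$, the integer $\lfloor I\rfloor$ lies in a deterministic set $\mathcal J\subset\{-1,0,1,\dots\}$ with $|\mathcal J|\le8n^\gamma$. For fixed length we may take $\gamma=1/2$. For random length we take $\gamma=1$ and $\mathcal J=\{-1,\dots,\lfloor4.2n\rfloor\}$, which works for every $N$.

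**Step 2: A prior whose posterior splits.** Draw $j$ uniformly from $\mathcal J$ and let $M=\lceil e^j\rceil$. Draw independent uniform codewords $u_1,\dots,u_M\in\{\pm1\}^n$. The prior picks a uniform point of the cube with probability $1/2$, and a uniformly indexed codeword otherwise. The posterior mass of $\sigma$ is then
$$\frac1Z\Big(2^{-n}e^{I(\sigma)}+\frac1M\sum_le^{I(u_l)}\mathbf 1\{\sigma=u_l\}\Big),\qquad Z=1+\frac1M\sum_le^{I(u_l)} .$$

Call the block *split* if, for some $u\in\{\pm1\}^n$, both $\{\sigma=u\}$ and $\{u^\top\sigma\le0.95n\}$ have posterior probability at least $1/234$. We claim that this has probability at least $1/(40|\mathcal J|)$, on average over the codebook.

With probability $1/2$ the truth is drawn from the codebook, and by symmetry we may call it $u_1$. It is uniform on the cube, and together with the data it is independent of $j$. So with further probability at least $0.1/|\mathcal J|$, the event $G$ holds and $\lfloor I(u_1)\rfloor=j$. In that case $e^{I(u_1)}/M\in[1/e,e]$.

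The other codewords are independent of the data, so $\frac1M\sum_{l\ge2}e^{I(u_l)}$ has conditional mean at most $1$. With conditional probability at least $1/2$ it is at most $2$. Then $Z<6$, and $u_1$ has posterior mass at least $1/(6e)$.

Under the distribution $2^{-n}e^{I(\sigma)}$, the mean of $u_1^\top\sigma$ is
$$\sum_iu_{1,i}\tanh L_i\le\sum_i|L_i|\le0.9n .$$
Markov's inequality for $n+u_1^\top\sigma\ge0$ shows that $\{u_1^\top\sigma\le0.95n\}$ has mass at least $1/39$ under this distribution. Its posterior mass is thus at least $1/234$, which proves the claim.

**Step 3: Many blocks.** For $n\le d-1$, use $\lfloor(d-1)/n\rfloor\ge d/(4n)$ blocks with independent priors and independently drawn codebooks. Set any leftover signs to $+1$. Given $N$, the blocks are independent, so some block is split with probability at least
$$c\min\{1,\ d/n^{1+\gamma}\}.$$
Fix codebooks for which this bound holds. Whether a block is split is now a function of the first-round data $Y$.

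**Step 4: The second round.** We use the extra coordinate as in the least-squares example of Section 2. If some block is split, take the first one and its first witness $u$. Let $v$ equal $u/\sqrt n$ on that block and zero elsewhere. If none is split, let $v=e_1$.

Pull $(e_0-v)/\sqrt2$ exactly $N_0$ times. The $d$ distinct arms are linearly independent, and
$$\|e_0\|^2_{H(\theta)^{-1}}\le6\|e_0\|^2_{V^{-1}}=6\Big(\frac2{N_0}+\frac1N\Big)\le\frac{18}{N_0}.$$

Let $\theta_0$ be independent and uniform on $[-1/2,1/2]$. Since $\epsilon\sqrt d\le1/4$, we have $\|\theta\|\le1$ and $|v^\top\theta|\le1/4$.

The second-round rewards depend on $\theta$ only through $\zeta=\theta_0-v^\top\theta$, so we may reveal $\zeta$ to the estimator. Given $(\sigma,Y)$, the density of $\zeta$ equals $1$ throughout $[-1/4,1/4]$. Hence $|\zeta|\le1/4$ has conditional probability $1/2$, and on this event observing $\zeta$ does not change the posterior of $\sigma$.

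If a block is also split, the posterior of $\theta_0=\zeta+v^\top\theta$ gives mass at least $1/234$ to each of two sets at distance at least $0.05\epsilon\sqrt n$. An interval of half-width $W\sqrt{18/N_0}$ misses one of them whenever $W<\sqrt n/240$. Every estimator with such a $W$ therefore fails, for some $\theta$, with probability at least $c_1\min\{1,d/n^{1+\gamma}\}$, where $c_1>0$ is absolute.

For $\delta\le c_1/2$, choose
$$n=\min\Big\{d-1,\ \big\lfloor(c_1d/(2\delta))^{1/(1+\gamma)}\big\rfloor\Big\}\ge1 .$$
The failure probability then exceeds $\delta$, so $W_\delta\ge\sqrt n/240$. The values $\gamma=1/2$ and $\gamma=1$ give the two bounds. ∎

## Appendix C. Proof of Theorem 3

### C.1 Lower bound

We choose a large constant $C_1$, then a small constant $\eta$, and then the constants $c,C$ of the theorem. Terms $O(\cdot)$ hide constants independent of all these choices. The hypotheses allow us to assume that $m$ and $n$ below are as large as needed.

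**Step 1: The instance.** Let $m=d-1$. Choose the integer $s\ge1$ for which
$$n:=2\alpha^24^s\in\Big(\frac\tau{16m},\frac\tau{4m}\Big],$$
and define
$$\Delta=2\cdot2^{-s}=2\alpha\sqrt{2/n},\qquad\lambda=C_1\alpha\le\sqrt m/2,\qquad x_\star=\frac\lambda m\sum_{i=1}^me_i .$$
Set $\theta^*_i=-\Delta$ for $1\le i\le m$, and $\theta_0^*=-\lambda\Delta-\Delta/2$. The arm set is

- $\{e_i,0\}$ with probability $2n/\tau$, for each $1\le i\le m$;
- $\{x_\star,e_0\}$ with probability $\eta/\lambda^2$;
- two copies of $e_0$ with the remaining probability, which is at least $1/4$.

The instance is regular, and $\|\theta^*\|=O(\alpha d/\sqrt\tau)\le1/5$. In the set $\{x_\star,e_0\}$, the arm $x_\star$ is better by $\Delta/2$ on the logit scale.

**Step 2: What the buckets contain.** Let $n_i$ and $n_\star$ be the burn-in counts of $e_i$ and $x_\star$. By Chernoff bounds, the following hold with probability at least $0.99$.

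- We have $n_i\in[0.9n,1.1n]$ for $i\ge1$, $n_0\ge\tau/5$, and $\eta mn\le\lambda^2n_\star\le16\eta mn$.
- Each set $\{e_i,0\}$ occurs at least $3n$ times during $(\tau,T/2]$.
- The set $\{x_\star,e_0\}$ occurs at least $\eta T/(4\lambda^2)$ times after $T/2$.

Condition on arm sets and burn-in choices with these properties.

As long as $x_\star$ has not been added to a bucket, that level's Gram matrix is $V=B+n_\star x_\star x_\star^\top$, where $B$ is the diagonal matrix of counts of basis vectors. Since $n_\star\|x_\star\|^2_{B^{-1}}\le18\eta$,
$$B\preceq V\preceq(1+18\eta)B.\tag{2}$$
It follows that each $e_i$ has width at most $2^{-s}$, while $e_0$ and $x_\star$ have width at most $2^{-s-1}=\alpha/\sqrt{2n}$. Thus $\Psi_1,\dots,\Psi_s$ stay empty, and $\Psi_{s+1}$ receives only arms $e_i$ with $i\ge1$. Step (b) never applies while a basis vector is active, because a unit vector has width above $1/\sqrt T$.

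Levels $1,\dots,s$ therefore all use the burn-in MLE $\hat\theta$. For $i\ge1$, the arm $e_i$ reaches level $s+1$ exactly when $\hat\theta_i\ge-\Delta$. Call such an index *kept*.

By (2), the count $N_i$ of a kept arm in $F\cup\Psi_{s+1}$ reaches a final value in $[1.9n,2n+1]$ by time $T/2$. For the other indices, $N_i=n_i$. These counts do not depend on the rewards in $\Psi_{s+1}$. Let $\hat\theta'$ be the final MLE at level $s+1$.

**Step 3: The two estimates.** Let $q=\mu(-\Delta)$. Write the empirical means of $e_i$ in $F$ and in the final $F\cup\Psi_{s+1}$ as $q+\xi_i/\sqrt n$ and $q+\xi_i'/\sqrt n$. Then
$$\xi_i'=\frac{n_i}{N_i}\xi_i+\zeta_i,$$
where, given the burn-in data, the $\zeta_i$ are independent and centered, with variance at most $1$.

The $\xi_i$ are independent and centered, with variance in $[1/5,1]$ and bounded fourth moment. Their positive parts therefore satisfy $\mathbb E\xi_i^+\ge2c_0$ for an absolute $c_0>0$. Take $C_1=6/c_0$.

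Let $\langle\cdot\rangle$ denote the average over $1\le i\le m$. By the Hoeffding, Markov and Chebyshev inequalities, the following hold together with probability at least $0.8$.

- In both samples, all empirical means of basis vectors lie in $[0.4,0.6]$.
- We have $\langle\xi^2\rangle+\langle\zeta^2\rangle=O(1)$, $|\langle\xi\rangle|+|\langle\zeta\rangle|=O(m^{-1/2})$, and $\langle\xi^+\rangle\ge c_0$.
- The burn-in means $\bar y_\star$ of $x_\star$ and $\bar y_0$ of $e_0$ have errors $O(n_\star^{-1/2})$ and $O(\tau^{-1/2})$.

The first property ensures that both MLEs exist. Coordinate $0$ decouples from the others, so $\hat\theta_0=\hat\theta_0'$ and $|\hat\theta_0-\theta_0^*|=O(\tau^{-1/2})\le\Delta/4$.

For $i\ge1$, the score equations read
$$\mu(\hat\theta_i)=q+\frac{\xi_i}{\sqrt n}+\frac{\lambda n_\star}{mn_i}\rho,\qquad\rho=\bar y_\star-\mu(x_\star^\top\hat\theta).$$
Let $\tilde\theta_i=\mu^{-1}(q+\xi_i/\sqrt n)$. Every difference $\hat\theta_i-\tilde\theta_i$ has the sign of $\rho$, and $x_\star$ has nonnegative entries. Hence
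$$|\rho|\le|\bar y_\star-\mu(x_\star^\top\tilde\theta)|=O\big(n_\star^{-1/2}+\lambda\langle|\xi|\rangle/\sqrt n\big)=O(\lambda/\sqrt n),$$
where the last step uses $\eta m\ge1$. The same argument applies to $\hat\theta'$, with $N_i$ and $\xi_i'$ in place of $n_i$ and $\xi_i$. Since $\lambda^2n_\star\le16\eta mn$, we obtain
$$\sqrt n\,(\mu(\hat\theta_i)-q)=\xi_i+O(\eta),\qquad\sqrt n\,(\mu(\hat\theta_i')-q)=\xi_i'+O(\eta).\tag{3}$$
Expanding $\mu^{-1}$ around $q$ and averaging over $i$ gives
$$x_\star^\top(\hat\theta-\theta^*)=\frac{\lambda}{\dot\mu(\Delta)\sqrt n}\Big(\langle\xi\rangle+O(\eta+n^{-1/2})\Big),\tag{4}$$
and likewise for $\hat\theta'$ with $\langle\xi'\rangle$.

**Step 4: The better arm is eliminated.** By (4) and the choice of constants, $|x_\star^\top(\hat\theta-\theta^*)|\le\Delta/4$. So $x_\star^\top\hat\theta-\hat\theta_0\le\Delta$, and $e_0$ survives levels $1,\dots,s$.

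By (3), a kept index has $\xi_i\ge-O(\eta)$, and any other index has $\xi_i\le O(\eta)$. Kept indices also have $n_i/N_i\le0.6$. In both cases,
$$\xi_i'\le\xi_i-0.4\,\xi_i^++\zeta_i+O(\eta).$$
Thus $\langle\xi'\rangle\le-0.4c_0+O(\eta+m^{-1/2})$. Since $\dot\mu\le1/4$, equation (4) for $\hat\theta'$ gives
$$x_\star^\top(\hat\theta'-\theta^*)\le-c_0\lambda/\sqrt n\le-2\Delta .$$
Consequently,
$$x_\star^\top\hat\theta'-\hat\theta_0'\le\Delta/2-2\Delta+\Delta/4<-2\cdot2^{-s-1}.$$

Whenever $\{x_\star,e_0\}$ appears after time $T/2$, the arm $x_\star$ is therefore dropped by level $s+1$, and $e_0$ is pulled. With probability at least $0.99\cdot0.8>3/4$,
$$\mathsf{Reg}_T\ge\frac{\eta T}{4\lambda^2}\cdot\frac\Delta{12}\ge\frac c\alpha\,T\sqrt{d/\tau}.$$

### C.2 Upper bound

By the matrix Chernoff bound, the burn-in Gram matrix is at least $\frac\tau{32d}I$ with probability at least $1-\delta/2$. All widths are then at most $w=\alpha\sqrt{32d/\tau}$.

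Given the arm sets and the burn-in choices, $F$ is a fixed design that satisfies the condition of Fact 1. A union bound shows that, with probability at least $1-\delta/2$, the burn-in MLE estimates all $TK$ logits within
$$\varepsilon=C\sqrt{d\log(TK/\delta)/\tau}.$$

Let $s$ be the largest level with $2^{-s}\ge w$. Buckets $1,\dots,s$ stay empty, so these levels use the burn-in MLE. Every pulled arm thus has a burn-in estimate within $2\cdot2^{-s}\le4w$ of the largest one available. Each step after the burn-in costs at most $2\varepsilon+4w$, which proves the bound. ∎
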